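\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}

\title{On exponential families of max-stable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The H\"usler--Reiss Pareto distributions form an exponential family with pairwise interactions, and \citet{L23} showed that this structure characterizes them. We ask what the counterpart is among max-stable distributions. It is shown that there is none, even if arbitrary sufficient statistics are allowed: an exponential family, curved or not, contains only finitely many extreme value copulas, unless they have ties as in the Marshall--Olkin model. For bivariate densities and a statistic of dimension $m$, the largest possible number is exactly $2^m$. The positive max-stable densities with nonparametric pairwise interactions are also determined. They are the products of univariate and bivariate ones.
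\end{abstract}

\section{Introduction and main results}

The tail dependence of a random vector can be described through the limit of its threshold exceedances, which is multivariate Pareto \citep{RT06}, or through the limit of its componentwise maxima, which is max-stable \citep{R87}. Each limit determines the other. The resulting statistical models are nevertheless very different, and the likelihood of a max-stable model is complicated enough that it is commonly replaced by a composite likelihood \citep{PRS10}. This note asks whether a better choice of parametric family could bring max-stable likelihoods into a standard form.

Throughout, $d \geq 2$ and $\cO := (0,\infty)^d$. Logarithms, inverses, minima and inequalities of vectors are taken elementwise, $e_i$ is the $i$th unit vector, $\bone$ is the vector of ones and $\partial_i$ is the $i$th partial derivative.

\begin{defin}
\label{defin:MS}
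A random vector $Z$ in $\cO$ has a \emph{simple max-stable} distribution if
\[
	\Pr(Z \leq z) = \exp\{-\ell(1/z)\}, \quad z \in \cO,
\]
for a continuous function $\ell$ on $[0,\infty)^d$, its \emph{stable tail dependence function}, such that
\begin{itemize}
	\item[(MS1)] $\ell(tx) = t\ell(x)$ for all $x$ and all $t>0$, and
	\item[(MS2)] $\ell(e_i) = 1$ for all $i$.
\end{itemize}
The distribution has \emph{ties} if $\Pr(Z_i = cZ_j) > 0$ for some $i \neq j$ and $c>0$.
\end{defin}

The function $\ell$ is convex and non-decreasing, and $\max_i x_i \leq \ell(x) \leq \sum_i x_i$. The copulas of these distributions are the extreme value copulas. The associated multivariate Pareto vector $Y$, which need not have a density, satisfies $\ell(x) = \Pr(Y \not\leq 1/x)/\Pr(Y_1 > 1)$ for $x \in (0,1]^d$.

\begin{ex}[H\"usler--Reiss Pareto distributions]
\label{ex:HR}
In the H\"usler--Reiss model, the density of $Y$ on its support is proportional to
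\[
	\exp\big\{-\mu^\top \log y - (\log y)^\top \Theta (\log y)\big\},
\]
where the matrix $\Theta$ determines the vector $\mu$. The first two empirical moments of $\log Y$ are thus sufficient, whatever the number of exceedances. The exponential family structure of this model is studied by \citet{HD19}.
\end{ex}

\citet{L23} considers \emph{pairwise interaction models}, whose densities are proportional to
\begin{equation} \label{eq:PI}
	\exp\Big\{ -\sum_{i=1}^d \mu_i^\top S_i(y_i) - \sum_{i=1}^d\sum_{j=1}^d \Theta_{ij} T_i(y_i)T_j(y_j) \Big\}
\end{equation}
for fixed functions $S_i$ and $T_i$, with every pair allowed to interact. He proves that for $d \geq 3$, every such model of multivariate Pareto distributions lies in the H\"usler--Reiss family. The form \eqref{eq:PI} combines a property of the family with a property of each of its members, and we shall treat the two separately.

\begin{defin}
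\label{defin:EF}
\hfill
\begin{itemize}
	\item[(EF)] A set $\cP$ of distributions on $\cO$ is an \emph{exponential family of dimension $m$} if there are a $\sigma$-finite measure $\nu$ and a measurable map $T: \cO \to \R^m$ such that every $P \in \cP$ satisfies
	\[
		P(dz) = \exp\{\eta_P^\top T(z) - \psi_P\}\, \nu(dz)
	\]
	for some $\eta_P \in \R^m$ and $\psi_P \in \R$.
	\item[(IO)] The \emph{interaction order} of a positive Lebesgue density on $\cO$ is the least $k$ such that its logarithm equals, almost everywhere, a sum of measurable functions of at most $k$ coordinates each.
\end{itemize}
\end{defin}

\begin{rem}
\hfill
\begin{enumerate}
	\item Nothing is assumed about the set of parameters $\eta_P$, so (EF) covers curved families and their subsets. The statistic $T$ need not be continuous, and $\nu$ need not have a Lebesgue density.
	\item The members of an exponential family have the same null sets. Hence either all of them have ties or none does.
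	\item Both notions are unaffected by a fixed smooth change of marginal scales. The results below therefore apply equally to Gumbel margins and to extreme value copulas.
\end{enumerate}
\end{rem}

On the max-stable side, the closest earlier result that we know of is due to \citet{PS16}. They show that if a max-stable vector has a positive continuous density, then two subvectors that are conditionally independent given the remaining variables are independent. This is one reason why the graphical models of \citet{EH20} are built on exceedances. It places no restriction on models in which all pairs interact, nor on exponential families with general statistics. \citet{DEO17} develop likelihood theory for the usual parametric max-stable models, working from the full density, which is a sum over all partitions of the coordinates.

One may then ask whether some max-stable family plays the role that the H\"usler--Reiss family plays for exceedances, or that the Gaussian family plays among copulas. Our main result shows that (EF) alone already rules this out.

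\begin{thm}
\label{thm:EF}
Let $\cP$ be a set of simple max-stable distributions on $\cO$ that forms an exponential family of dimension $m$.
\begin{itemize}
	\item[(i)] If its members have no ties, in particular if they are absolutely continuous, then $\cP$ is finite. Its size is at most a number $N(m,d)$ that depends only on $m$ and $d$.
	\item[(ii)] If $d=2$ and its members are absolutely continuous, then $|\cP| \leq 2^m$. For every $m$, equality holds for some family with smooth positive densities.
\end{itemize}
\end{thm}

The condition on ties cannot be removed.

\begin{ex}[A family with ties]
\label{ex:CA}
Let $\ell_\theta(x) := x_1 + x_2 - \theta \min(x_1,x_2)$, $\theta \in (0,1)$. This is the exchangeable case of the model of \citet{MO67}. With respect to the sum of the planar Lebesgue measure and the measure $dx_1$ on the diagonal, $1/Z$ has the well-known density
\[
	(1-\theta)\, e^{-x_1-x_2} \exp\Big\{ \theta \min(x_1,x_2) + \ind\{x_1 = x_2\} \log\frac{\theta}{1-\theta} \Big\}.
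\]
These distributions form an infinite exponential family of dimension $2$.
\end{ex}

By the classical argument of \citet{D51}, Theorem~\ref{thm:EF} implies that no smooth model for block maxima admits the data reduction of Example~\ref{ex:HR}.

\begin{coro}
\label{coro}
Let $\cP$ be an infinite set of simple max-stable distributions with positive, continuously differentiable densities. Let $S: \cO^n \to \R^k$ be a continuous statistic of $n$ independent observations. If $S$ is sufficient, in the sense that every likelihood ratio is a function of $S$, then $k \geq n$.
\end{coro}

The second ingredient of \eqref{eq:PI} also fails on its own, apart from trivial cases.

\begin{thm}
\label{thm:PI}
Let $Z$ be simple max-stable with a positive density, and let $Y$ be the associated multivariate Pareto vector.
\begin{itemize}
	\item[(i)] If $\Pr(Y_i > 0 \text{ for all } i \in A) > 0$, then the interaction order of the density of $Z$ is at least $|A|$. In particular, it equals $d$ whenever $Y$ is absolutely continuous.
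	\item[(ii)] The interaction order is at most $2$ if and only if $Z$ splits into independent subvectors of length one or two.
	\item[(iii)] If the density of $Z$ is proportional to a function of the form \eqref{eq:PI}, then $Z_1, \dots, Z_d$ are independent.
\end{itemize}
\end{thm}

Parts $(i)$ and $(iii)$ follow quickly by comparing growth rates along rays, an idea that we take from \citet{PS16}. Part $(ii)$ needs more, since $\ell$ can be a sum of bivariate functions while all the variables are dependent. We do not determine the densities of interaction order $k$ for $3 \leq k < d$, nor the best value of $N(m,d)$ for $d \geq 3$.

Theorem~\ref{thm:EF}$(i)$ rests on two lemmas. The first shows that in an exponential family, both the derivatives $\partial_i \ell$ and the sum of their logarithms are linear in one finite-dimensional parameter. The second, which does not involve extreme value theory, shows that such a parameter has very little freedom. All proofs are given in Section~\ref{sec:proofs}.

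\begin{lemm}
\label{lemm:lin}
Let $\cP$ be an exponential family of dimension $m$ of simple max-stable distributions without ties. Their stable tail dependence functions $\ell_P$ are continuously differentiable on $\cO$, and the following hold.
\begin{itemize}
	\item[(i)] The set $D := \{x \in \cO: \partial_i\ell_P(x) > 0 \text{ for all } i\}$ is non-empty, connected, and the same for all $P \in \cP$.
	\item[(ii)] There are continuous maps $a_1, \dots, a_d, b: D \to \R^{m+2}$ and vectors $v_P \in \R^{m+2}$ such that
	\[
		\partial_i \ell_P(x) = v_P^\top a_i(x), \qquad \sum_{i=1}^d \log \partial_i\ell_P(x) = v_P^\top b(x), \qquad x \in D,\ P \in \cP.
	\]
	\item[(iii)] If $P, \tilde P \in \cP$ and each ratio $\partial_i\ell_{\tilde P}/\partial_i\ell_P$ is constant on $D$, then $P = \tilde P$.
\end{itemize}
\end{lemm}

\begin{lemm}
\label{lemm:rigid}
Let $D$ be a non-empty connected topological space, let $a_1, \dots, a_d, b: D \to \R^n$ be continuous, and let
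\[
	\cZ := \Big\{ v \in \R^n: \prod_{i=1}^d v^\top a_i(x) = \exp\{v^\top b(x)\} \text{ for all } x \in D \Big\}.
\]
Then $\cZ$ can be partitioned into finitely many classes such that, whenever $v$ and $\tilde v$ are in the same class, each ratio $\tilde v^\top a_i(x)/v^\top a_i(x)$ is constant in $x$. The number of classes is bounded in terms of $n$ and $d$ only.
\end{lemm}

Indeed, the vectors $v_P$ of Lemma~\ref{lemm:lin} belong to $\cZ$, with $n = m+2$. By Lemma~\ref{lemm:lin}$(iii)$, distinct members of $\cP$ fall in distinct classes. This proves Theorem~\ref{thm:EF}$(i)$.

\begin{rem}
\label{rem:scale}
For exceedances, the marginal standardization is what makes the H\"usler--Reiss family curved, and \citet{HD19} and \citet{LO23} gain tractability by relaxing it. This does not help for maxima. If (MS2) is replaced by $\ell(e_i) > 0$, an exponential family of dimension $m$ of positive max-stable densities still has at most $N(m,d)$ different copulas; see Section~\ref{sec:scale}.
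\end{rem}

\section{Proofs}
\label{sec:proofs}

We work with $X := 1/Z$, whose survival function is $e^{-\ell}$. From now on, $f$ denotes the Lebesgue density of the absolutely continuous part of the distribution of $X$, and ``almost every'' refers to Lebesgue measure. For $B \subseteq \{1, \dots, d\}$, $x_B$ is the corresponding subvector of $x$.

\subsection{Proof of Lemma~\ref{lemm:lin}}

We first describe $f$ for a single distribution without ties, and then compare the members of $\cP$.

\subsubsection{The log-density has an explicit expansion along rays}
\label{sec:rays}

Let $\Lambda$ be the exponent measure on the scale of $X$ \citep[Chapter 5]{R87}. It is a measure on $(0,\infty]^d \setminus \{(\infty, \dots, \infty)\}$ with $\Lambda(t\,\cdot) = t\Lambda(\cdot)$ and
\[
	\ell(x) = \Lambda(\{y: y_i \leq x_i \text{ for some } i\}).
\]
By homogeneity and (MS2), for each $k$ there is a random vector $U^{(k)}$ in $(0,\infty]^d$, with $U_k^{(k)} = 1$, such that the restriction of $\Lambda$ to $\{y_k < \infty\}$ is $\int_0^\infty \Pr(rU^{(k)} \in \cdot)\, dr$.

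For non-empty $B$, let $\Lambda_B$ be the $B$-margin of $\Lambda$, restricted to $(0,\infty)^B$. Let $K_B(x)$ be the conditional probability under $\Lambda$, given $y_B = x_B$, that $y_j > x_j$ for all $j \notin B$. By Theorem 3.1 of \citet{DE13}, restated as Equation (7) of \citet{DEO17}, every simple max-stable distribution satisfies
\begin{equation} \label{eq:law}
	\Pr(X \in dx) = e^{-\ell(x)} \sum_\pi \prod_{B \in \pi} K_B(x)\, \Lambda_B(dx_B),
\end{equation}
where $\pi$ ranges over the partitions of $\{1, \dots, d\}$. A product measure with a singular factor is singular. Therefore
\begin{equation} \label{eq:f}
	f(x) = e^{-\ell(x)} \sum_\pi \prod_{B \in \pi} w_B(x),
\end{equation}
where $w_B$ is $K_B$ times the density of the absolutely continuous part of $\Lambda_B$. Explicitly, let $k := \min B$ and $B' := B \setminus \{k\}$, and let $p_B$ be a finite density of the absolutely continuous part of the distribution of $U^{(k)}_{B'}$ on $(0,\infty)^{B'}$. We may take
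\[
	w_B(x) := x_k^{1-|B|}\, p_B(x_{B'}/x_k) \Pr\big(U_j^{(k)} > x_j/x_k \text{ for all } j \notin B \,\big|\, U^{(k)}_{B'} = x_{B'}/x_k\big),
\]
so that $w_B(tx) = t^{1-|B|} w_B(x)$ for all $x$ and $t$. For singletons this reads
\begin{equation} \label{eq:wi}
	w_i(x) = \Pr\big(U_j^{(i)} > x_j/x_i \text{ for all } j \neq i\big) \in [0,1].
\end{equation}

If $U_j^{(i)}$, $j \neq i$, had an atom at some $c < \infty$, the one-block term of \eqref{eq:law} for the pair $(X_i, X_j)$ would give $\Pr(X_j = cX_i) > 0$. As there are no ties, $w_i$ is continuous. Moreover,
\[
	\ell(x + he_i) - \ell(x) = \Lambda(x_i < y_i \leq x_i + h,\ y_j > x_j \text{ for all } j \neq i) = \int_0^h w_i(x + re_i)\, dr.
\]
Hence $\ell$ is continuously differentiable, with $\partial_i \ell = w_i$.

On the open cone $D$ where all the $w_i$ are positive, define
\[
	\Phi := \sum_{i=1}^d \log w_i, \qquad Q := \sum_{i<j} \frac{w_{ij}}{w_i w_j}.
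\]
By \eqref{eq:f} and homogeneity, for all $x \in D$ and $t>0$,
\begin{equation} \label{eq:ray}
	\log f(tx) = -t\ell(x) + \Phi(x) + \log M(x, 1/t),
\end{equation}
where $M(x,s) = 1 + Q(x)s + \cdots$ is a polynomial in $s$ of degree at most $d-1$ with non-negative coefficients. In particular,
\begin{equation} \label{eq:expansion}
	\log f(tx) = -t\ell(x) + \Phi(x) + Q(x)/t + O(t^{-2}), \quad t \to \infty.
\end{equation}
We shall combine these formulas with the following consequence of Fubini's theorem: if an identity holds at almost every point of an open cone in a Euclidean space, then for almost every point $x$ of the cone, it holds at $tx$ for almost every $t>0$.

\subsubsection{The set $D$ is connected and common to all members}

Let $x, x' \in D$. If $x_i \leq x_i'$, then \eqref{eq:wi} gives $w_i(\min(x,x')) \geq w_i(x) > 0$, and the case $x_i' \leq x_i$ is symmetric. Thus $D$ is closed under minima. The path $s \mapsto \min(x, sx')$ stays in $D$ and joins a multiple of $x'$ to $x$, so the cone $D$ is connected.

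Next, let $N_i := \{x \in \cO: w_i(x) = 0\}$. By \eqref{eq:wi}, if $x \in N_i$ and $0 < h < x_i$, then $x - he_i$ is an interior point of $N_i$. Hence $N_i$ is the closure in $\cO$ of its interior. Its boundary meets each line parallel to $e_i$ at most once, and so is a Lebesgue null set. On a closed box inside the interior of $N_i$, the survival function $e^{-\ell}$ is constant in $x_i$, so the interior of the box has probability zero. It follows that $f = 0$ almost everywhere on $N_i$.

On the other hand, $f > 0$ on $D$ by \eqref{eq:f}. An open set that is not contained in $D$ meets the interior of some $N_i$. Hence $D$ is the largest open set on which $f>0$ almost everywhere.

Now fix $P_0 \in \cP$. By (EF), the absolutely continuous parts satisfy
\begin{equation} \label{eq:ac}
	f_P(x) = f_{P_0}(x) \exp\big\{ (\eta_P - \eta_{P_0})^\top T(1/x) - \psi_P + \psi_{P_0} \big\}
\end{equation}
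almost everywhere. So $D$ does not depend on $P$. That $D$ is non-empty is shown in the next step.

\subsubsection{The derivatives on $D$, even up to constant factors, determine $\ell$}

For $\alpha \in [0,\infty)^d$, let
\[
	\ell^*(\alpha) := \inf_{x \in \cO} \{\ell(x) - \alpha^\top \log x\},
\]
which is concave in $\alpha$. The function being minimized is convex in $\log x$, so its minimizers are the solutions of $x_i w_i(x) = \alpha_i$, $i \in \{1, \dots, d\}$. If $\alpha \in \cO$, a minimizer $x$ exists because $\ell(x) \geq \max_i x_i$, and it lies in $D$. This completes the proof of $(i)$. At such a minimizer, Euler's identity gives $\ell(x) = \sum_j \alpha_j$, whence
\[
	w_i(x) = \frac{\alpha_i}{x_i} \geq \frac{\alpha_i}{\ell(x)} = \frac{\alpha_i}{\sum_j \alpha_j}.
\]
Letting $\alpha \to e_i$ shows that $\sup_D w_i = 1$.

Suppose now that $\ell$ and $\tilde\ell$ belong to two members of $\cP$, and that $\partial_i\tilde\ell = c_i \partial_i \ell$ on $D$ for all $i$. Taking suprema gives $c_i = 1$. By Euler's identity, $\ell = \tilde\ell$ on $D$, and so $\ell^* = \tilde\ell^*$ on $\cO$. For arbitrary $x \in \cO$, put $\alpha_i := x_i w_i(x)$, so that $\ell^*(\alpha) = \ell(x) - \alpha^\top \log x$. For $\varepsilon \in (0,1)$,
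\[
	\tilde\ell(x) - (\alpha + \varepsilon\bone)^\top \log x \geq \tilde\ell^*(\alpha + \varepsilon \bone) = \ell^*(\alpha + \varepsilon\bone) \geq (1-\varepsilon)\ell^*(\alpha) + \varepsilon \ell^*(\alpha + \bone).
\]
Letting $\varepsilon \to 0$ yields $\tilde\ell(x) \geq \ell(x)$. By symmetry $\tilde\ell = \ell$, which proves $(iii)$.

\subsubsection{Linear relations between log-densities pass to $\ell$ and $\Phi$}

Identify functions on $D$ that agree almost everywhere. By \eqref{eq:ac}, the constant $1$ and the functions $\log f_P$ span a space of dimension at most $m+2$. Choose a basis of the form $1, \log f_{P_1}, \dots, \log f_{P_r}$, and for $P \in \cP$ write
\[
	\log f_P = v_{P,0} + \sum_{k=1}^r v_{P,k} \log f_{P_k}.
\]
Evaluate this identity at $tx$ and compare the first two terms of \eqref{eq:expansion}. We obtain
\[
	\ell_P = \sum_{k=1}^r v_{P,k}\, \ell_{P_k}, \qquad \Phi_P = v_{P,0} + \sum_{k=1}^r v_{P,k}\, \Phi_{P_k}
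\]
almost everywhere on $D$, hence everywhere on $D$ by continuity. Part $(ii)$ follows with $a_i := (0, \partial_i\ell_{P_1}, \dots, \partial_i\ell_{P_r})$ and $b := (1, \Phi_{P_1}, \dots, \Phi_{P_r})$, all vectors being padded with zeros if $r < m+1$.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lemm:rigid}}

Three known results are used. Call a set \emph{definable} if it is definable, with real parameters, in the ordered field of real numbers with the exponential function. Finite intersections of definable sets are definable, and so is the zero set of any function built from coordinates and constants by sums, products and exponentials. By a \emph{cell} of dimension $r \geq 0$ we mean a definable set that is the image of $(0,1)^r$ under a real analytic embedding.

\begin{itemize}
	\item[(F1)] Every definable set is a finite disjoint union of cells. Moreover, if $S \subseteq \R^p \times \R^n$ is definable, the number of cells needed for the fibre $\{v: (q,v) \in S\}$ is bounded over $q \in \R^p$ \citep{W96,DM94}.
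	\item[(F2)] If $u_1, \dots, u_k \in \C[[\tau]]$, $k \geq 1$, have zero constant term and are linearly independent over $\mathbb{Q}$, then the field $\C(u_1, \dots, u_k, e^{u_1}, \dots, e^{u_k})$ has transcendence degree at least $k+1$ over $\C$ \citep{A71}.
	\item[(F3)] A bounded algebraic subset of a finite-dimensional complex vector space is finite. (By Noether normalization, an infinite one has a linear map onto $\C$.)
\end{itemize}

The classes will be the cells of a decomposition of $\cZ$.

\subsubsection{The set $\cZ$ consists of a bounded number of cells}

Since $\cZ$ is defined by infinitely many equations, (F1) does not apply directly. We reduce their number by a standard induction on dimension. Let
\[
	h_x(v) := \prod_{i=1}^d v^\top a_i(x) - \exp\{v^\top b(x)\},
\]
and for finite $F \subseteq D$, let $\cZ_F$ be the common zero set of the functions $h_x$, $x \in F$. Treating the vectors $a_i(x)$ and $b(x)$ as the parameter $q$ in (F1), we find that $\cZ_F$ is a disjoint union of at most $c(k)$ cells whenever $|F| \leq k$. Here $c(k)$ depends only on $k$, $n$ and $d$.

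We claim that for each $r \in \{n, n-1, \dots, -1\}$ there is a set $F_r$, of size at most some $k_r$ depending only on $n$ and $d$, such that $\cZ_{F_r} \setminus \cZ$ is covered by finitely many cells of dimension at most $r$. For $r=-1$ this means that $\cZ_{F_r} = \cZ$.

Take $F_n := \emptyset$. Given $F_r$ with $r \geq 0$, decompose $\cZ_{F_r}$ into at most $c(k_r)$ cells. For each of these cells $C$ that is not contained in $\cZ$, choose $x_C \in D$ such that $h_{x_C}$ is not identically zero on $C$. The set $C \cap \{h_{x_C} \neq 0\}$ is non-empty, open in $C$ and contained in $\cZ_{F_r} \setminus \cZ$, so $\dim C \leq r$. The definable set $C \cap \{h_{x_C} = 0\}$ has empty interior in $C$, by the identity theorem for analytic functions. It is therefore a finite union of cells of dimension at most $r-1$. Adding the points $x_C$ to $F_r$ gives $F_{r-1}$, with $k_{r-1} := k_r + c(k_r)$.

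This proves the claim, and $\cZ$ is a disjoint union of at most $c(k_{-1})$ cells.

\subsubsection{Within a cell, the product of the ratios does not depend on $x$}

Let $v$ and $\tilde v$ belong to the same cell. There is a real analytic map $\gamma = (\gamma_1, \dots, \gamma_n): I \to \cZ$, on an open interval $I \supset [0,1]$, with $\gamma(0) = v$ and $\gamma(1) = \tilde v$. We identify analytic functions on $I$ with their Taylor series at $0$. For $x \in D$, define
\[
	u_x(\tau) := (\gamma(\tau) - v)^\top b(x), \qquad g_{i,x}(\tau) := \frac{\gamma(\tau)^\top a_i(x)}{v^\top a_i(x)}.
\]
The denominators are non-zero because their product is an exponential. We have $u_x(0) = 0$, $g_{i,x}(0) = 1$ and
\begin{equation} \label{eq:prod}
	\prod_{i=1}^d g_{i,x} = e^{u_x}.
\end{equation}

Thus all the functions $u_x$ and $e^{u_x}$, $x \in D$, lie in the field $\C(\gamma_1, \dots, \gamma_n)$, whose transcendence degree is at most $n$. By (F2), the $u_x$ span a finite-dimensional vector space over $\mathbb{Q}$. In particular, there are only countably many of them.

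For fixed $\tau$, the real function $x \mapsto u_x(\tau)$ is then continuous with countable range. Since $D$ is connected, it is constant. So the product in \eqref{eq:prod} is one function $g$, the same for all $x$.

\subsubsection{The product has only finitely many factorizations}

Let $W$ be the complex linear span of $\gamma_1, \dots, \gamma_n$, and let
\[
	V := \Big\{ (g_1, \dots, g_d) \in W^d: g_1(0) = \dots = g_d(0) = 1,\ \prod_{i=1}^d g_i = g \Big\}.
\]
Comparing Taylor coefficients shows that $V$ is an algebraic subset of $W^d$. Let $\|\cdot\|$ be the supremum norm on $[0,1]$. A product of non-zero analytic functions is non-zero, so by compactness of the unit sphere of $W$ there is $\kappa>0$ with
\[
	\|g_1 \cdots g_d\| \geq \kappa \|g_1\| \cdots \|g_d\|, \quad g_1, \dots, g_d \in W.
\]
On $V$, every $\|g_i\|$ is at least $1$, and therefore at most $\|g\|/\kappa$. By (F3), $V$ is finite.

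The map $x \mapsto (g_{1,x}, \dots, g_{d,x})$ is continuous from $D$ to $V$, so it is constant. Evaluating at $\tau = 1$ shows that $\tilde v^\top a_i(x)/v^\top a_i(x)$ does not depend on $x$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:EF}$(ii)$}

For $d=2$, the polynomial in \eqref{eq:ray} is $M(x,s) = 1 + Q(x)s$. We show that $Q$ identifies the distribution, and then count the possible functions $Q$.

\subsubsection{The function $Q$ determines the distribution}

Since $X$ is absolutely continuous, so is $\Lambda_{\{1,2\}}$, by \eqref{eq:law}. Let $L(u) := \ell(u,1)$. Then $L'(u) = \Pr(U_2^{(1)} > 1/u)$ is locally absolutely continuous, and $uL''(u) = w_{12}(u,1)$ almost everywhere. Also $w_2(u,1) = L(u) - uL'(u)$. Hence, for almost every $u$ with $(u,1) \in D$,
\begin{equation} \label{eq:ode}
	uL''(u) = Q(u,1)\, H(u), \qquad H(u) := L'(u)\,\big(L(u) - uL'(u)\big).
\end{equation}

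Suppose that two members of $\cP$ satisfy $Q = \tilde Q$ almost everywhere on $D$, and that $r := \sup L/\tilde L > 1$. The ratio $L/\tilde L$ tends to $1$ at $0$ and at $\infty$, so the supremum is attained. Let $u_0$ be any maximizer. Then
\[
	u_0 w_1(u_0,1) + w_2(u_0,1) = L(u_0) > \tilde L(u_0) \geq \max(u_0, 1),
\]
and since $w_1, w_2 \leq 1$, this forces $(u_0,1) \in D$. At $u_0$ we have $L = r\tilde L$ and $L' = r\tilde L'$, so $H(u_0) = r^2\tilde H(u_0) > r\tilde H(u_0)$. By continuity of $H$ and $\tilde H$, \eqref{eq:ode} shows that $L - r\tilde L$ is convex near $u_0$. It also has a maximum at $u_0$, so it vanishes near $u_0$.

The set of maximizers is thus non-empty, open and closed in $(0,\infty)$, which contradicts the limits of $L/\tilde L$. We conclude that $L \leq \tilde L$, and by symmetry that $L = \tilde L$.

\subsubsection{The family embeds into $\{0,1\}^m$}

By part $(i)$, $\cP$ is finite. Let $(c_P)$ be real numbers with $\sum_P c_P = 0$ and $\sum_P c_P \eta_P = 0$. By \eqref{eq:ac}, $\sum_P c_P \log f_P$ is constant almost everywhere on $D$. Insert \eqref{eq:ray} and let $t \to \infty$ to eliminate the terms in $\ell_P$ and $\Phi_P$. For almost every $x \in D$, what remains is
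\[
	\sum_P c_P \log\{1 + Q_P(x)s\} = 0, \quad s>0.
\]
The exceptional null set can be chosen independently of $(c_P)$, as these vectors form a finite-dimensional space. The functions $s \mapsto \log(1 + \rho s)$, $\rho>0$, are linearly independent, because their derivatives have distinct poles. Hence $\sum_P c_P \ind\{Q_P(x) = \rho\} = 0$ for every $\rho>0$ and every non-exceptional $x$. In other words, each of the functions
\[
	P \mapsto \ind\{Q_P(x) = \rho\}
\]
is an affine function of $\eta_P$.

By the previous step, these functions separate the members of $\cP$. Modulo constants they span a space of dimension at most $m$, so at most $m$ of them already separate the members. They take values in $\{0,1\}$, which gives $|\cP| \leq 2^m$.

\subsubsection{The bound is attained}

Recall that $x_2 L(x_1/x_2)$ is a stable tail dependence function whenever $L$ is convex and $\max(u,1) \leq L(u) \leq u+1$. Let $\phi_1, \dots, \phi_m$ be non-zero smooth functions with disjoint compact supports in $(0,\infty)$, and set
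\[
	L_\varepsilon(u) := \sqrt{1+u^2} + \sum_{k=1}^m \varepsilon_k \phi_k(u), \quad \varepsilon \in \{0,1\}^m.
\]
If the $\phi_k$ and their second derivatives are small enough, every $L_\varepsilon$ satisfies the two bounds and $L_\varepsilon'' > 0$. The corresponding $2^m$ distributions are distinct and have smooth positive densities $f_\varepsilon$. The value $f_\varepsilon(x)$ depends on $L_\varepsilon$ only near $x_1/x_2$, so it is affected by at most one $\varepsilon_k$. Therefore
\[
	f_\varepsilon = f_0 \exp\Big\{ \sum_{k=1}^m \varepsilon_k \log (f_{e_k}/f_0) \Big\},
\]
which is an exponential family of dimension $m$.
\hfill$\square$

\subsection{Proofs of Corollary~\ref{coro} and Remark~\ref{rem:scale}}
\label{sec:scale}

For the corollary, fix $P_0 \in \cP$ and let $g_P := \log(f_P/f_{P_0})$. By Theorem~\ref{thm:EF}$(i)$, these functions span an infinite-dimensional space. Choose $P_1, \dots, P_n$ such that the gradients of the $g_{P_l}$ are linearly independent. There are then points $x^{(1)}, \dots, x^{(n)}$ and indices $i_1, \dots, i_n$ for which the matrix $(\partial_{i_j} g_{P_l}(x^{(j)}))_{j,l}$ is invertible. Consider the samples $(x^{(j)} + s_j e_{i_j})_{j \leq n}$, for $s \in \R^n$ near zero. By the inverse function theorem, their $n$ log-likelihood ratios determine $s$. So $S$ induces a continuous injection of an open subset of $\R^n$ into $\R^k$, and invariance of domain gives $k \geq n$.

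For the remark, $D = \cO$. Without (MS2), the functions $w_B$ only acquire constant factors, so Lemma~\ref{lemm:lin}$(ii)$ holds with the same proof. By Lemma~\ref{lemm:rigid}, it suffices to show that two members with $\partial_i\tilde\ell = c_i\partial_i\ell$ for all $i$ have the same copula. In the sense of distributions, $(c_i - c_j)\partial_i\partial_j \ell = 0$. Thus $\partial_i \ell$ depends only on those $x_j$ for which $c_j = c_i$. As $\partial_i\ell$ is homogeneous of degree zero, the function $\ell(c_1x_1, \dots, c_dx_d)$ has the same gradient as $\tilde\ell$, and equals $\tilde\ell$ by Euler's identity. The two members differ only in their marginal scales.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:PI}}

Here $D = \cO$. For $x, x' \in \cO$, let $x^S$ be the vector with entries $x_i'$ for $i \in S$ and $x_i$ otherwise. Define the mixed difference
\[
	\Delta_A g(x,x') := \sum_{S \subseteq A} (-1)^{|S|} g(x^S).
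\]
If the interaction order is less than $|A|$, then $\Delta_A \log f = 0$ for almost every $(x,x')$. Evaluating at $(tx,tx')$ and using \eqref{eq:expansion}, we get
\begin{equation} \label{eq:Delta}
	\Delta_A \ell = 0, \qquad \Delta_A \Phi = 0, \qquad \Delta_A Q = 0
\end{equation}
almost everywhere. The first two identities hold everywhere, by continuity.

\subsubsection{The leading term gives parts $(i)$ and $(iii)$}

For $x < x'$ and non-empty $A$,
\begin{equation} \label{eq:box}
	-\Delta_A \ell(x,x') = \Lambda\big(x_i < y_i \leq x_i' \text{ for } i \in A,\ y_j > x_j \text{ for } j \notin A\big).
\end{equation}
So $\Delta_A\ell = 0$ implies that $\Lambda$ puts no mass where all the $y_i$, $i \in A$, are finite. The distribution of $1/Y$ is a normalized restriction of $\Lambda$, and $(i)$ follows.

For $(iii)$, fix $i \neq j$ and the other coordinates. View $\Delta_{\{i,j\}} \log f$ as a function $G(I,J)$ of the intervals $I = (x_i, x_i']$ and $J = (x_j, x_j']$. Under \eqref{eq:PI} it is a function of $I$ times a function of $J$, so that almost everywhere
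\[
	G(I,J)\,G(I',J') = G(I,J')\,G(I',J).
\]
Scale all arguments by $t$, divide by $t^2$ and let $t \to \infty$. The same identity follows for $\Delta_{\{i,j\}}\ell$, everywhere by continuity. Let the left endpoints and the other coordinates tend to zero. By \eqref{eq:box}, the function $\chi(r,s) := \Lambda(y_i \leq r,\, y_j \leq s) \leq \min(r,s)$ satisfies
\[
	s\chi(1,1)^2 = \chi(s,s)\chi(1,1) = \chi(s,1)\chi(1,s) \leq s^2, \quad s > 0.
\]
Hence $\chi(1,1) = 0$. By homogeneity, $\Lambda$ puts no mass where two coordinates are finite, so $\ell(x) = \sum_i x_i$. This proves $(iii)$.

\subsubsection{With pairwise interactions, a connected dependence graph must be complete}

The ``if'' part of $(ii)$ is clear. Suppose that the interaction order is at most $2$, so that \eqref{eq:Delta} holds whenever $|A| \geq 3$. By \eqref{eq:box}, $\Lambda$ is concentrated on points with at most two finite coordinates. Then \eqref{eq:wi} becomes
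\begin{equation} \label{eq:additive}
	w_i(x) = c_i + \sum_{j \neq i} F_{ij}(x_i/x_j), \qquad F_{ij}(u) := \Pr\big(1/u < U_j^{(i)} < \infty\big),
\end{equation}
where $c_i := \Pr(U_j^{(i)} = \infty \text{ for all } j \neq i)$. The function $F_{ij}$ is continuous and non-decreasing, with limits $0$ and $\pi_{ij} := \Pr(U_j^{(i)} < \infty)$. Moreover, $\Lambda_{\{i,j\}}$ has a homogeneous density $\lambda_{ij}$, by \eqref{eq:law} for the pair $(X_i,X_j)$, and we may take $w_{ij}(x) = \lambda_{ij}(x_i,x_j)$. Its integrals in the second and first argument are $\pi_{ij} \leq 1$ and $\pi_{ji} \leq 1$, respectively.

Join $i$ and $j$ by an edge if $\Lambda_{\{i,j\}} \neq 0$, or equivalently if $\pi_{ij} > 0$. The connected components of this graph index independent subvectors, and we must show that none has three or more vertices. Suppose that one does. Passing to the corresponding subvector, we may assume that the graph is connected and that $d \geq 3$.

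Fix $i \neq j$, $x_i < x_i'$ and $x_j < x_j'$. By \eqref{eq:Delta}, the number $\delta := \Delta_{\{i,j\}}\Phi$ does not depend on the other coordinates. Set them all equal to $R>0$. For $k \notin \{i,j\}$, \eqref{eq:additive} shows that $w_k$ is a constant plus $F_{ki}(R/x_i) + F_{kj}(R/x_j)$. Consequently,
\begin{multline} \label{eq:sign}
	w_k(x)\, w_k(x^{\{i,j\}}) - w_k(x^{\{i\}})\, w_k(x^{\{j\}}) \\
	= -\big\{F_{ki}(R/x_i) - F_{ki}(R/x_i')\big\}\big\{F_{kj}(R/x_j) - F_{kj}(R/x_j')\big\} \leq 0.
\end{multline}
As $R \to \infty$, the four values of $w_k$ increase to a common positive limit. Hence
\begin{equation} \label{eq:wk}
	\Delta_{\{i,j\}} \log w_k \leq 0 \quad \text{and} \quad \lim_{R \to \infty} \Delta_{\{i,j\}} \log w_k = 0, \qquad k \notin \{i,j\}.
\end{equation}

If $i$ and $j$ are not adjacent, then $w_i$ does not depend on $x_j$, nor $w_j$ on $x_i$. Letting $R \to \infty$ gives $\delta = 0$, so equality holds in \eqref{eq:sign} for all $k$ and $R$. For a common neighbour $k$, this fails when $R = 1$, $x_i$ and $x_j$ are small, and $x_i'$ and $x_j'$ are large. So non-adjacent vertices have no common neighbour. Being connected, the graph is complete.

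\subsubsection{The constants $c_i$ must be positive}

Fix $i \neq j$. Since $\Lambda_{\{i,j\}}$ is non-zero and absolutely continuous, there is $u>0$ such that it charges both $\{y_i/y_j < u\}$ and $\{y_i/y_j > u\}$. Then
\[
	\beta := F_{ij}(u)F_{ji}(1/u) > 0.
\]
For $h>1$, take $(x_i,x_i') = (u, hu)$ and $(x_j,x_j') = (1,h)$ in the definition of $\delta$. The corners $(u,1)$ and $(hu,h)$ enter with a plus sign, and the corners $(hu,1)$ and $(u,h)$ with a minus sign. We bound $\delta$ in two ways, using \eqref{eq:wk} and $w_i, w_j \leq 1$.

First let $R \to 0$. At every corner, the limit of $w_i$ is at least $C_i := \sum_{k \notin \{i,j\}} \pi_{ik}$, which is positive because the graph is complete and $d \geq 3$. The same holds for $w_j$, with $C_j := \sum_{k \notin \{i,j\}} \pi_{jk}$. Keeping only the terms $\log w_i$ and $\log w_j$ at the two negative corners, we find
\[
	\delta \leq -2\log(C_iC_j).
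\]
Next let $R \to \infty$. At both positive corners, the limit of $w_iw_j$ is at least $\beta$. At the corner $(u,h)$, $w_i$ tends to $c_i + F_{ij}(u/h)$. Therefore, with $\log 0 = -\infty$,
\[
	\delta \geq 2\log\beta - \log\{c_i + F_{ij}(u/h)\}.
\]
The two bounds give $c_i + F_{ij}(u/h) \geq (\beta C_iC_j)^2$ for every $h>1$. Letting $h \to \infty$ shows that $c_i > 0$.

\subsubsection{The function $Q$ cannot have only pairwise interactions}

Let $Q_S(x,x')$ be the value of $Q$ at the vector with entries $x_i$ for $i \in S$ and $x_i'$ otherwise. By M\"obius inversion, $Q(x) = \sum_A (-1)^{|A|} \Delta_A Q(x',x)$. The terms with $|A| \geq 3$ vanish by \eqref{eq:Delta}. So for almost every $(x,x')$,
\begin{equation} \label{eq:Mobius}
	Q(x) = \sum_{i<j} Q_{\{i,j\}}(x,x') - (d-2)\sum_{i=1}^d Q_{\{i\}}(x,x') + \binom{d-1}{2} Q_\emptyset(x,x').
\end{equation}
Fix $x$ outside a null set, average over $x' \in [R,2R]^d$, and let $R \to \infty$.

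Each $Q_S$ is a sum of terms $\lambda_{kl}/(w_kw_l)$, whose denominators are at least $\min_i c_i^2 > 0$. If $k$ or $l$ lies outside $S$, the average of $\lambda_{kl}$ is at most $1/R$, since its integral in either argument is at most $1$. The only terms that survive are thus those with $\{k,l\} = S$. In $Q_{\{i,j\}}$, the factor $w_i$ tends to $c_i + F_{ij}(x_i/x_j)$, uniformly in $x'$, and similarly for $w_j$. Hence \eqref{eq:Mobius} becomes
\[
	\sum_{i<j} \frac{\lambda_{ij}(x_i,x_j)}{w_i(x)\,w_j(x)} = \sum_{i<j} \frac{\lambda_{ij}(x_i,x_j)}{\{c_i + F_{ij}(x_i/x_j)\}\{c_j + F_{ji}(x_j/x_i)\}}
\]
for almost every $x$.

By \eqref{eq:additive}, each term on the left is at most the corresponding term on the right. The inequality is strict for the pair $(1,2)$ whenever $\lambda_{12}(x_1,x_2) > 0$ and $x_3$ is small enough that $F_{13}(x_1/x_3) > 0$. Such points $x$ form a set of positive measure. This contradiction proves $(ii)$.
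\hfill$\square$

\begin{thebibliography}{99}

\bibitem[Ax(1971)]{A71}
Ax, J. (1971). On Schanuel's conjectures. \emph{Ann. of Math.} 93, 252--268.

\bibitem[Dombry et~al.(2017)]{DEO17}
Dombry, C., S.~Engelke, and M.~Oesting (2017). Asymptotic properties of the maximum likelihood estimator for multivariate extreme value distributions. \emph{arXiv preprint arXiv:1612.05178}.

\bibitem[Dombry and \'Eyi-Minko(2013)]{DE13}
Dombry, C. and F.~\'Eyi-Minko (2013). Regular conditional distributions of continuous max-infinitely divisible random fields. \emph{Electron. J. Probab.} 18(7), 1--21.

\bibitem[van~den Dries and Miller(1994)]{DM94}
van~den Dries, L. and C.~Miller (1994). On the real exponential field with restricted analytic functions. \emph{Israel J. Math.} 85, 19--56.

\bibitem[Dynkin(1951)]{D51}
Dynkin, E.~B. (1951). Necessary and sufficient statistics for a family of probability distributions. \emph{Uspekhi Mat. Nauk} 6(1), 68--90.

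\bibitem[Engelke and Hitz(2020)]{EH20}
Engelke, S. and A.~S. Hitz (2020). Graphical models for extremes. \emph{J. R. Stat. Soc. Ser. B} 82(4), 871--932.

\bibitem[Ho and Dombry(2019)]{HD19}
Ho, Z. W.~O. and C.~Dombry (2019). Simple models for multivariate regular variation and the H\"usler--Reiss Pareto distribution. \emph{J. Multivariate Anal.} 173, 525--550.

\bibitem[Lalancette(2023)]{L23}
Lalancette, M. (2023). On pairwise interaction multivariate Pareto models. \emph{arXiv preprint arXiv:2306.12074}.

\bibitem[Lederer and Oesting(2023)]{LO23}
Lederer, J. and M.~Oesting (2023). Extremes in high dimensions: Methods and scalable algorithms. \emph{arXiv preprint arXiv:2303.04258}.

\bibitem[Marshall and Olkin(1967)]{MO67}
Marshall, A.~W. and I.~Olkin (1967). A multivariate exponential distribution. \emph{J. Amer. Statist. Assoc.} 62, 30--44.

\bibitem[Padoan et~al.(2010)]{PRS10}
Padoan, S.~A., M.~Ribatet, and S.~A. Sisson (2010). Likelihood-based inference for max-stable processes. \emph{J. Amer. Statist. Assoc.} 105, 263--277.

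\bibitem[Papastathopoulos and Strokorb(2016)]{PS16}
Papastathopoulos, I. and K.~Strokorb (2016). Conditional independence among max-stable laws. \emph{Statist. Probab. Lett.} 108, 9--15.

\bibitem[Resnick(1987)]{R87}
Resnick, S.~I. (1987). \emph{Extreme Values, Regular Variation, and Point Processes}. Springer, New York.

\bibitem[Rootz\'en and Tajvidi(2006)]{RT06}
Rootz\'en, H. and N.~Tajvidi (2006). Multivariate generalized Pareto distributions. \emph{Bernoulli} 12, 917--930.

\bibitem[Wilkie(1996)]{W96}
Wilkie, A.~J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1051--1094.

\end{thebibliography}

\end{document}
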